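# Polynomial-Time Inference at a Nearly Optimal Rate for Every Topic Matrix, and Its Application to Text Analysis and Recommender Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Given $K$ topics and a document of $n$ words, how well can the document's word distribution be estimated in polynomial time? Under the usual sparse Dirichlet prior, the exact posterior has Kullback–Leibler error about $1/n$ whatever the topics are. Earlier guarantees for efficient methods reach this rate only when the topics are few or well conditioned. We give a polynomial-time algorithm, Bernoulli Dilution Inference (BDI), whose expected error is $(nK)^{o(1)}/n$ for every topic matrix. No method can improve on order $1/n$. BDI samples topics by Bernoulli trials and dilutes the document with synthetic words, so that it learns which topics matter while learning little about their weights. The same guarantee holds for Poisson factorization, which we apply to recommendation.

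**INDEX TERMS** Bernoulli randomness, latent Dirichlet allocation, Poisson factorization, provable inference, short text.

## I. INTRODUCTION

Maximum a posteriori (MAP) estimation is a standard way to infer the hidden variables of a probabilistic model. In latent Dirichlet allocation (LDA) [1], the words of a document are drawn independently from $\beta\theta=\sum_j\theta_j\beta_j$. The topics $\beta_1,\dots,\beta_K$ are distributions on a vocabulary $\mathcal V$, and $\theta$ has a Dirichlet prior. For word counts $d_v$, the MAP problem is

$$\max_\theta\ \sum_{v}d_v\log(\beta\theta)(v)+(\alpha-1)\sum_j\log\theta_j. \tag{1}$$

It is NP-hard when $\alpha<1$ [2], which includes the common choice $\alpha=1/K$.

Bui, Vu, Nguyen and Than [3] attack (1) with BOPE, a Frank–Wolfe method in which a Bernoulli coin chooses between likelihood and prior. They argue that this randomness regularizes inference, and they measure its benefit by the log predictive probability on short texts. Their analysis concerns stationary points of (1), which need not predict well. The question behind their experiments therefore remains: can an efficient algorithm predict from a short document almost as well as the exact posterior, whatever topics it is given?

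We show that it can. The paper makes three contributions.

- We introduce BDI. For $\alpha=1/K$ and every topic matrix, it runs in polynomial time and satisfies
$$\mathbb E\,\mathrm{KL}(\beta\theta\,\|\,\beta\hat\theta)\le\frac1n\exp\!\Big(C(\log nK)^{2/3}(\log\log nK)^{1/3}\Big). \tag{2}$$
The topics may be linearly dependent, nearly identical, or have unbounded probability ratios. The bound does not depend on the vocabulary size.
- We prove that the randomness in BDI regularizes. The algorithm samples only $(nK)^{o(1)}$ topics, yet their span nearly contains every topic that is present.
- We derive guarantees for text analysis and recommender systems. In particular, the log probability of a whole LDA document can be estimated in polynomial time with expected additive error $(nK)^{o(1)}$.

BDI does not solve (1). It delivers the predictive accuracy for which (1) is a proxy.

*Organization:* Section II reviews earlier work. Section III describes BDI and states the main theorems. Sections IV and V give the two applications, and Section VI concludes. All proofs are in the appendices.

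## II. RELATED WORK

For $\alpha=1/K$, only about $\log(nK)$ topics have noticeable weight. A standard description-length argument [4] then shows that the exact posterior has error $\tilde O(1/n)$ for every topic matrix. No polynomial-time algorithm for this posterior is known. To our knowledge, variational methods, Gibbs sampling, OPE [5] and BOPE have no comparable guarantee in polynomial time.

Provable inference has relied on conditioning. Kleinberg and Sandler [6] and Arora et al. [7] invert the topic matrix, with errors governed by its condition numbers. The prediction bound in [7] first requires the correct support, which is recovered under those conditions. The sparse rates of Bing et al. [8] for maximum likelihood also use condition numbers.

Without conditioning, greedy fitting and maximum likelihood have error $\tilde O(n^{-1/2})$ when the ratios between topics are bounded [9], [10]. Averaging under a flat prior is efficient and needs no assumption [11]. Its error bound is $\tilde O(K/n)$, which is vacuous for documents shorter than $K$.

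The same obstacle appears in sparse linear regression. Finding an accurate sparse predictor is hard in the worst case under standard complexity assumptions [12], [13]. Chandrasekaran, Meka and Stavropoulos [14] handle arbitrary designs with random supports, at rate $n^{-1/2}$. Topic models add a second difficulty: the noise at a word depends on its unknown probability, which the algorithm must learn as it goes.

Several ingredients of BDI come from earlier work.

- Sampling and reweighting follows Clarkson [15], and discounting the span of a few columns appears in [14].
- Adding noise to limit the harm of adaptive choices comes from adaptive data analysis [16].
- Excluding cancellations by randomness in the input is in the spirit of smoothed analysis [17].
- The subroutines use Winnow [18], the exponential mechanism [19], the Dantzig selector [20] and medians of means [21].

## III. BERNOULLI DILUTION INFERENCE

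We work in a Gamma–Poisson model that covers both applications. Let

$$\mu=\sum_{j=1}^K\gamma_j\beta_j,\qquad \gamma_j=\sigma_j\xi_j,\qquad \xi_j\sim\mathrm{Gamma}(\alpha_j,1)\ \text{independently}, \tag{3}$$

where $0<\sigma_j\le1$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le\alpha_0$. The algorithm knows the topics and the number $\alpha_0\ge1$, but need not know $\alpha_j$ or $\sigma_j$. It observes independent counts $\mathrm{Poisson}(n\mu(v))$, $v\in\mathcal V$, for a known real $n\ge16$. Words that have probability zero under every topic are discarded.

A *batch of size* $m$ is a sample with counts $\mathrm{Poisson}(m\mu(v))$. Assigning tokens at random splits the data into independent batches of total size $n$. We write $z(E)=\sum_{v\in E}z(v)$ and $d_H^2(z,z')=\sum_v(\sqrt{z(v)}-\sqrt{z'(v)})^2$. The letter $C$ denotes an absolute constant that may change between statements.

Put $N=\log(nK)$, let $C_0$ be a large absolute constant, and set

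$$\Lambda=e^{N^{2/3}(\log N)^{1/3}},\quad G=12e^{N^{1/3}(\log N)^{2/3}},\quad \ell=\lceil C_0N\rceil,\quad \lambda=2\sqrt\ell,$$

$$\kappa=8\lceil\alpha_0\rceil\ell,\qquad m_0=\frac{n}{13\kappa\ell^3},\qquad m=\frac{m_0}{3000\kappa\ell}.$$

Let $R$ be the least integer with $(6/G)^{R-1}\le1/(n^2K)$. Then $R\le\ell$.

Let $t_0$ be the largest power of two not exceeding $1/(nK)$. An *atom* is a pair $a=(j,t)$, where $t\in[t_0,\kappa]$ is a power of two. Its vector is $x_a=t\beta_j$, and it is *present* if $t\le\gamma_j<2t$. Let $K'$ be the number of atoms and $S$ the set of present atoms.

BDI keeps an inclusion weight $\pi_a$ for each atom. In each round it samples atoms, discounts the directions they span, and promotes every atom whose remainder correlates with the unexplained part of the data. Little weight is promoted in error, because a direction shared by many atoms would have been sampled.

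The danger is that a present atom is never promoted because other topics cancel its correlation. Cancellation forces its coefficient into a short interval. This is unlikely as long as the earlier decisions reveal little about that coefficient. BDI therefore adds synthetic words at a randomly masked intensity and then forgets the mask. The amount of dilution is set by an envelope $q$, which shrinks toward $\mu$.

Before each round, Algorithm 1 removes words on which a present atom greatly exceeds the envelope. It uses the sets

$$L_a=\{v:x_a(v)>q(v)\},\qquad E_a=\{v:x_a(v)>128\kappa q(v)\}.$$

---

**Algorithm 1** CLEAN$(W,q)$

For $\varepsilon=1/n,\,2/n,\,4/n,\dots,2^{\ell-1}/n$, run the following phase.

1. Set $\omega_a=1/(2K')$ if $q(L_a\cap W)\le\varepsilon$, and $\omega_a=0$ otherwise.
2. Repeat $12\kappa\ell$ times:
   - Take a fresh batch of size $m_0$. Let $N_a$ count its tokens in $E_a\cap W$, and put $\tau_a=16(\kappa m_0q(E_a\cap W)+\ell)$.
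   - Give weight $(N_a/\tau_a)^\ell$ to each pair of an atom $a$ and a token in $E_a\cap W$. Give weight $1$ to STOP. Draw one item in proportion to its weight.
   - On STOP, return $W$. Otherwise let $v$ be the word drawn, and double $\omega_a$ for every $a$ with $v\in L_a$.
   - Delete from $W$ every word $v'$ with $\sum_{a:v'\in L_a}\omega_a\ge1$.

Return $W$.

---

**Algorithm 2** BDI

If $\kappa>n$, return $\hat\gamma=0$. Otherwise start with $W=\mathcal V$, $q=n\sum_j\beta_j$, $\pi_a=1/K'$, $\hat y=0$, and a matrix $H$ with no columns. For $r=1,\dots,R$:

1. *Clean.* Replace $W$ by CLEAN$(W,q)$, and restrict all vectors and the rows of $H$ to $W$. Put $Q=256\kappa^2q$ and $X_a=x_a\mathbf 1\{x_a\le128\kappa q\}$.
2. *Sample.* Put $M=\sum_a\pi_a$ and $s=1/(400\kappa G\ell\sqrt M)$. Divide $H$ by $2G$. Draw $u$ uniformly from $[1,2]$. Independently for each $a$, append the column $sX_a$ to $H$ with probability $\min(1,u\pi_a)$. Put
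$$A=\mathrm{diag}(Q)/m+HH^\top,\qquad \rho_a^2=X_a^\top A^{-1}X_a,\qquad f_a=A^{-1}X_a/\rho_a,$$
with $f_a=0$ if $\rho_a=0$.
3. *Dilute.* Draw a standard Gaussian vector $g$ and put $h=Hg$. In round $R$, put $h=0$. Let $\bar h$ be $h$ clipped coordinatewise to $[-q/G,q/G]$. Take $\ell$ fresh batches of size $m$ and add independent $\mathrm{Poisson}(m(2Q+\bar h))$ counts to each. Keep only the totals $Y_1,\dots,Y_\ell$ on $W$. Let $T(f)$ be a median of the numbers $\langle f,Y_k/m-2Q\rangle$.
4. *Promote.* Multiply $\pi_a$ by $\Lambda$ whenever $\rho_a>1/s$ and $|T(f_a)-\langle f_a,\hat y\rangle|>2\lambda$.
5. *Fit.* Minimize $\sum_a\rho_ac_a$ over $c\ge0$, subject to $|\langle f_a,Xc\rangle-T(f_a)|\le\lambda$ for all $a$. Set $\hat y=Xc$, or $\hat y=0$ if the program is infeasible.
6. *Shrink.* Let $e$ range over a basis of $\mathrm{range}(H)$ that is orthonormal for $\|z\|^2=m\sum_{v\in W}z(v)^2/Q(v)$, and put $e^*=me/Q$. Set
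$$\tilde\mu=\hat y+\sum_e\big(T(e^*)-\langle e^*,\hat y\rangle\big)e,\qquad q\leftarrow\min(q,\ \tilde\mu_++3q/G).$$

Extend the last $\tilde\mu_+$ by zero. Return $\hat\gamma\in[0,\kappa]^K$ minimizing $d_H^2(\tilde\mu_+,\beta\hat\gamma)$ to within $1/n$.

---

The batches have total size at most $R(12\kappa\ell^2m_0+\ell m)\le n$. Step 5 is a linear program, and the final minimization is convex. BDI therefore uses a number of arithmetic and sampling operations polynomial in $n$, $K$ and $|\mathcal V|$.

**Theorem 1 (Accuracy).** *For every topic matrix and every model (3), the output of BDI satisfies*
$$\mathbb E\,d_H^2(\mu,\beta\hat\gamma)\le(\alpha_0\Lambda)^C/n.$$

The proof is in Appendix C. It rests on the next theorem, which is proved in Appendix B. A subscript $r$ denotes a value in round $r$.

**Theorem 2 (Regularization).** *Suppose $\kappa\le n$. In every round,*
$$\mathbb E M_r\le(\alpha_0\Lambda)^C\qquad\text{and}\qquad \mathbb E\sum_{i\in S}\rho_{i,r}\le(\alpha_0\Lambda)^C.$$

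The first bound says that few atoms are sampled. The second says that every present atom is close to their span, measured in units of the current noise. Both proofs use only the randomness of each weight within its dyadic interval. They do not need the set of present topics to be random.

**TABLE 1.** Prediction guarantees for $\alpha=1/K$. A dash means that none is known to us.

| Method | Assumption on topics | Polynomial time | Error |
|---|---|---|---|
| Exact posterior | None | Not known | $\tilde O(1/n)$ |
| OPE, BOPE [3], [5] | None | Per iteration | – |
| Inversion, then likelihood [7] | Well conditioned, support recoverable | Yes | $\tilde O(1/n)$ in squared $\ell_1$ |
| Greedy, likelihood [9], [10] | Bounded ratios | Yes | $\tilde O(n^{-1/2})$ |
| Flat-prior averaging [11] | None | Yes | $\tilde O(K/n)$ |
| BDI | None | Yes | $(nK)^{o(1)}/n$ |

## IV. CASE STUDY 1: APPLICATION TO TEXT ANALYSIS

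Let $\theta\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$, where only the sum $\alpha_0=\sum_j\alpha_j\ge1$ need be known. Zero parameters are allowed, so this includes a uniform mixture on an arbitrary unknown set of topics. Let $\boldsymbol d$ be a sequence of $n\ge16$ words drawn from $\beta\theta$, and let $P(\boldsymbol d)$ be its marginal probability.

**Theorem 3 (Topic models).**

*(a) For every topic matrix, one can compute $\hat\theta$ from $\boldsymbol d$ in polynomial time with*
$$\mathbb E\,\mathrm{KL}(\beta\theta\,\|\,\beta\hat\theta)\le(\alpha_0\Lambda)^C/n.$$

*(b) For every topic matrix, one can compute $\hat P(\boldsymbol d)$ in polynomial time with*
$$\mathbb E\,|\log\hat P(\boldsymbol d)-\log P(\boldsymbol d)|\le(\alpha_0\Lambda)^C.$$

*(c) If $K\ge2$, all $\alpha_j=1/K$, and the topics have disjoint supports, every estimator has expected Kullback–Leibler error at least $2/(9(n+1))$.*

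The proof is in Appendix D. The left side of (a) is the loss in log predictive probability relative to an oracle that knows $\theta$. It therefore also bounds the loss relative to the exact posterior.

The choice $\alpha=1/K$ used in [3] has $\alpha_0=1$ and gives (2). If $n\ge K^\delta$ for any fixed $\delta>0$, the error is $n^{-1+o(1)}$. By (c), this exponent is optimal.

## V. CASE STUDY 2: APPLICATION TO RECOMMENDER SYSTEMS

In Poisson factorization [22], [23], a user's count for item $v$ is Poisson with rate $z(v)=\sum_j\eta_jB_{vj}$. Suppose the item factors $B_{vj}\ge0$ are known, and the user factors $\eta_j$ are independent Gamma variables with shapes $\alpha_j$ and known rate $b$. Put

$$\alpha_0=\max\Big(1,\sum_j\alpha_j\Big),\qquad n=\max\Big(16,\ \max_j\sum_vB_{vj}/b\Big).$$

The precision of a list of $J$ items is the average of $1-e^{-z(v)}$ over the list. It is the expected fraction of listed items that receive a positive count in a fresh period.

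**Theorem 4 (Recommendation).** *For all item factors, rates $\hat z$ can be computed from one user's counts in polynomial time so that*
$$\mathbb E\sum_v\big(\sqrt{z(v)}-\sqrt{\hat z(v)}\big)^2\le(\alpha_0\Lambda)^C.$$
*For every $J$, the $J$ items with largest $\hat z$ have expected precision within $\sqrt{2(\alpha_0\Lambda)^C/J}$ of the best list chosen with knowledge of $\eta$.*

The proof is in Appendix E. The first bound is a total over the entire catalogue. It is informative for sparse priors, where $\alpha_0$ is much smaller than $K$.

## VI. CONCLUSION

For LDA with the usual sparse prior, polynomial-time prediction is possible at a nearly optimal rate for every topic matrix. Randomness helps because it keeps the algorithm's choices nearly independent of the weights it is estimating.

Three limitations remain. The factor $\Lambda^C$ is subpolynomial but not polylogarithmic. The dependence on $\alpha_0$ is polynomial, whereas the exact posterior achieves linear dependence. Finally, the constants were chosen for the proof, and we make no claim about practical performance.

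## APPENDIX A. PROPERTIES OF ONE ROUND

If $\kappa>n$, the error of $\hat\gamma=0$ is $\mathbb E\mu(\mathcal V)\le\alpha_0\le\alpha_0\kappa/n$, which proves Theorem 1. Assume from now on that $\kappa\le n$.

Call an event *negligible* if its probability is at most $(nK)^ce^{-\ell/10}$, where $c$ is absolute and independent of $C_0$. The quantities $K'$, $G$, $\Lambda$, $M_r$, $\rho_{a,r}$ and the second moment of the final error are bounded by fixed powers of $nK$. For $M_r$ this follows from the remark after (5), and $\rho_a^2\le m\kappa$ because $X_a\le Q$. For large $C_0$, negligible events thus contribute at most $1/n$ to the expectations in Theorems 1 and 2.

We use two Chernoff bounds. A Poisson variable, or a sum of independent Bernoulli variables, with mean $z$ exceeds $2z+\ell$ with probability at most $2^{-\ell}$. A Poisson variable is below $z/2-\ell$ with probability at most $2^{-\ell}$.

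**Conditioning.** The *profile* of $\gamma$ records $\gamma_j$ if $\gamma_j<t_0$. Otherwise it records the power of two $t_j$ with $t_j\le\gamma_j<2t_j$. The profile is *typical* if at most $\kappa$ topics are of the second kind and they satisfy $\sum t_j/\sigma_j\le\kappa/2$.

Integrating the Gamma density gives $\mathbb P(\xi_j\ge t_0)\le2\alpha_j(1+\log(1/t_0))\le\alpha_j\ell$. Also $\mathbb Ee^{\sum_j\xi_j/2}\le2^{\alpha_0}$. Hence an atypical profile is negligible.

We fix a typical profile through the end of Appendix C. Then

$$\mu=\sum_{i\in S}w_ix_i+\mu_0,\qquad |S|\le\kappa,\qquad \mu_0(\mathcal V)\le1/n. \tag{4}$$

Moreover, every $\gamma_j\le\kappa$ and $\mu(\mathcal V)\le2\kappa$. The $w_i\in[1,2)$ are independent. The density for topic $j$ is proportional to $w^{\alpha_j-1}e^{-wt_j/\sigma_j}$, so its logarithmic derivative is at most $\kappa$ in absolute value.

**Notation.** Let $q_r$ be the envelope at the start of round $r$, and $W_r$ the word set after cleaning. Then $q_r/G\le q_{r+1}\le q_r$. On $W_r$, put

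$$y_r=\sum_{i\in S}w_iX_{i,r},\qquad o_r=\mu-y_r\ge0.$$

Note that $y_r\le Q_r$. Write $|\cdot|$ for the Euclidean norm, and define

$$\|z\|_A^2=z^\top A^{-1}z=\min_c\big(\|z-Hc\|^2+|c|^2\big). \tag{5}$$

By (5), an atom sampled in the current round has $\rho_a\le1/s$ and is not promoted. An atom with $\pi_a\ge1$ is always sampled. So $\pi_a\le\Lambda$ always, and each atom is promoted at most $b_*=\lceil\log K'/\log\Lambda\rceil$ times.

The *transcript* records the words or STOP symbols drawn by CLEAN, the draws of step 2, and the totals $Y_k$. It omits the raw batches and the masks. It determines $W,q,H,\pi$ and $\hat y$.

**Lemma 1 (Cleaning).** *Fix $w$, $W$ and $q\le q_1$.*

*(a) Outside a negligible event, CLEAN returns $W'$ with*

$$x_i(E_i\cap W')\le132\ell/m_0\quad\text{for all }i\in S, \tag{6}$$

$$q(W\setminus W')\le52\kappa\ell\big(q(W\cap\{\mu>q\})+1/n\big). \tag{7}$$

*(b) Let $\mathbf p$ be the distribution of one recorded draw, given the earlier ones. Then $\|\partial\mathbf p/\partial w_i\|_1\le4\ell$ for every $i\in S$.*

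*Proof.* (a) Call a word *useful* if it lies in $L_i$ for some $i\in S$. At any other word, $\mu\le2\kappa q+\mu_0$. Outside a negligible event, each $E_a\cap W$ therefore contains at most $\tau_a/4$ tokens that are not useful.

The pairs with $N_a\le\tau_a/2$ have total weight at most $2^{-\ell}\sum_a\tau_a$. For every other atom, at least half of its tokens are useful. Thus each draw is STOP or a useful word with conditional probability at least $1/3$.

Consider the first phase with $\varepsilon\ge q(W\cap\{\mu>q\})$, where $W$ is the input set. It exists because $q(W)\le nK$. Since $L_i\subseteq\{\mu>q\}$, all present atoms have positive weight in this phase.

A useful draw doubles some $\omega_i<1$ with $i\in S$. This can happen at most $\kappa\lceil\log_2(2K')\rceil\le\kappa\ell$ times. By a binomial tail bound, CLEAN stops no later than this phase, outside a negligible event.

Each draw increases $\sum_a\omega_a$ by less than one, because the drawn word has not been deleted. By Markov's inequality, a phase deletes $q$-mass at most $(12\kappa\ell+1)\varepsilon$. Summing over phases gives (7).

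Drawing STOP while some $N_a\ge2\tau_a$ is negligible. So at termination, with $E=E_i\cap W'$,

$$m_0x_i(E)/2-\ell\le N_i<32\kappa m_0q(E)+32\ell\le m_0x_i(E)/4+32\ell.$$

This gives (6).

(b) Let $\mathbf p(D)$ be the distribution of the draw given batch counts $D$. It normalizes weights that increase with $D$ and have total

$$Z(D)=1+\sum_aN_a(N_a/\tau_a)^\ell.$$

Removing one token $v$ therefore gives

$$\|\mathbf p(D)-\mathbf p(D-\delta_v)\|_1\le\frac{2(Z(D)-Z(D-\delta_v))}{Z(D)}\le\frac{2(\ell+1)}{Z(D)}\sum_{a:v\in E_a\cap W}(N_a/\tau_a)^\ell.$$

The sum over all tokens is at most $2(\ell+1)$. Differentiating the Poisson probabilities and using $x_i\le\mu$ yields

$$\Big\|\frac{\partial\mathbf p}{\partial w_i}\Big\|_1\le\sum_vm_0\mu(v)\,\mathbb E\|\mathbf p(D+\delta_v)-\mathbf p(D)\|_1=\mathbb E\sum_vD(v)\|\mathbf p(D)-\mathbf p(D-\delta_v)\|_1\le4\ell.\qquad\blacksquare$$

Let $\mathcal G_r$ be the event that, in each of the first $r$ rounds, (6) holds and at most $2\ell M$ atoms are sampled. Its complement is negligible. Given the profile, it is determined by the transcript before step 3 of round $r$. On $\mathcal G_r$, for every $w$,

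$$o_r(W_r)\le\frac{265\kappa\ell}{m_0}\le\frac1{10m},\qquad |H_v|\le\frac{q_r(v)}{G\sqrt\ell}, \tag{8}$$

where $H_v$ is row $v$ of $H$.

The row bound follows by induction. The old columns contribute at most half of it after division by $2G$. The new columns contribute at most $128\kappa q_r(v)s\sqrt{2\ell M}$, which is also at most half. In particular, each coordinate of $h$ is clipped with probability at most $2e^{-\ell/2}$.

**Lemma 2 (Change between rounds).** *Let $A_r^-$ be the matrix $A_r$ without the columns appended in round $r$. On $\mathcal G_r$, for $i\in S$,*

$$\rho_{i,r}+1\le2G(\rho_{i,r-1}+1),\qquad \|y_r-\hat y_{r-1}\|_{A_r^-}\le2G\big(\|y_{r-1}-\hat y_{r-1}\|_{A_{r-1}}+1\big).$$

*Quantities from round $0$ are taken to be zero.*

*Proof.* In round $1$ we have $\|\mu\|^2\le2m/(256n)\le1$, which gives both bounds.

For $r>1$, replacing $c$ by $2Gc$ in (5) shows that $\|z\|_{A_r^-}\le2G\|z\|_{A_{r-1}}$. Appending columns can only decrease this norm.

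Now let $z$ be $X_{i,r-1}-X_{i,r}$ or $y_{r-1}-y_r$, restricted to $W_r$. In both cases $0\le z\le o_r$ and $z\le Q_{r-1}\le GQ_r$. By (8), $\|z\|^2\le G/10$. The triangle inequality finishes the proof. ∎

**Lemma 3 (Estimates).** *Condition on $w$ and on a transcript before step 3 that satisfies $\mathcal G_r$. Outside a negligible event,*

$$|T(f_a)-\langle f_a,y_r\rangle|\le\lambda\quad\text{for all }a, \tag{9}$$

$$\|y_r-\hat y_r\|_A^2\le8\lambda\sum_{i\in S}\rho_i, \tag{10}$$

$$\mathrm{err}_r:=\|\tilde\mu-y_r-\bar h\|^2\le16\lambda\sum_{i\in S}\rho_i+128\,\mathrm{rank}(H)+2. \tag{11}$$

*Proof.* By (8), $\mathbb E\|h-\bar h\|^2\le3mq(W)e^{-\ell/4}$. So $\|h-\bar h\|\le1$ outside a negligible event. Fix such a mask, and fix $f$ with $\sum_vf(v)^2Q(v)/m\le1$.

A diluted batch is the sum of independent Poisson samples with intensities $mo_r$ and $m(y_r+2Q+\bar h)$. The first is empty with probability at least $0.9$. For the second, the statistic has mean $\langle f,y_r+\bar h\rangle$ and variance at most $4$. Also $|\langle f,h-\bar h\rangle|\le1$.

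By Chebyshev's inequality, each batch estimates $\langle f,y_r+h\rangle$ to within $8$ with probability at least $0.8$. Hoeffding's inequality gives

$$|T(f)-\langle f,y_r+h\rangle|\le8 \tag{12}$$

outside a negligible event. This applies simultaneously to all $f_a$ and all $e^*$, of which there are at most $(R+1)K'$. Each $\langle f_a,h\rangle$ is a centered Gaussian of variance at most one, so (9) follows.

By (9), the true coefficients $w$, extended by zero, are feasible in step 5. The minimizer $c$ therefore satisfies

$$\|X(c-w)\|_A^2=\sum_a(c_a-w_a)\rho_a\langle f_a,X(c-w)\rangle\le4\lambda\sum_{i\in S}w_i\rho_i.$$

This proves (10).

Let $\Pi$ be the orthogonal projection onto $\mathrm{range}(H)$ for $\|\cdot\|$. The vector $\tilde\mu-y_r-h$ has component $(I-\Pi)(\hat y_r-y_r)$ outside this range. By (5), its squared norm is at most the left side of (10). By (12), the component inside the range has squared norm at most $64\,\mathrm{rank}(H)$. Replacing $h$ by $\bar h$ gives (11). ∎

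**Lemma 4 (Information revealed by dilution).** *Let $r<R$ and $i\in S$. Under the conditioning of Lemma 3, the Fisher information of $(Y_1,\dots,Y_\ell)$ about $w_i$ is at most $\lambda^2(\rho_i+1)^2$.*

*Proof.* Let $c$ attain (5) for $z=X_i$, so that $\rho_i^2=\|X_i-Hc\|^2+|c|^2$. Put $g'=g+w_ic$. Then $g'$ is Gaussian with mean $w_ic$, and $h=Hg'-w_iHc$.

Observing $g'$ as well can only increase the Fisher information. The vector $g'$ contributes $|c|^2$. Given $g'$, the intensity of a batch is at least $m(\mu+Q)$, and its derivative in $w_i$ is almost surely

$$m\big[(X_i-Hc)+(x_i-X_i)+(Hc)\mathbf 1\{|h|>q/G\}\big].$$

Since $0\le x_i-X_i\le o_r\le\mu$, (8) gives $m\sum_v(x_i-X_i)^2/(\mu+Q)\le1$. It also gives

$$m\,\mathbb E\sum_v\frac{(Hc)^2}{Q}\mathbf 1\{|h|>q/G\}\le2mq(W)e^{-\ell/2}|c|^2\le|c|^2.$$

The total information is thus at most

$$|c|^2+3\ell\big(\|X_i-Hc\|^2+1+|c|^2\big)\le4\ell(\rho_i+1)^2.\qquad\blacksquare$$

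## APPENDIX B. PROOF OF THEOREM 2

Put $\bar M=\mathbb EM_R$ and $\bar\rho=\max_{i\in S,\,r\le R}\mathbb E\rho_{i,r}$, with $\bar\rho=0$ if $S$ is empty. We bound each in terms of the other. The choice of parameters gives

$$R=O\big((N/\log N)^{2/3}\big),\qquad b_*=O\big((N/\log N)^{1/3}\big).$$

Consequently,

$$(108\ell)^R\le\Lambda^C,\qquad(2G)^{b_*+1}\le\Lambda^C. \tag{13}$$

**Step 1: little weight is promoted.** Condition on $w$ and the transcript through step 1 of round $r$. The vector $d=y_r-\hat y_{r-1}$ is then fixed. For a set $F$ of atoms, let $\psi(F)$ be $\|d\|_A^2$ when $F$ is the sampled set. The function $\psi$ is nonnegative and nonincreasing.

Suppose (9) holds and $a$ is promoted. Then $a\notin F$, $s\rho_a>1$ and $|\langle f_a,d\rangle|>\lambda$. By the Sherman–Morrison formula,

$$\psi(F)-\psi(F\cup\{a\})=\frac{s^2\rho_a^2}{1+s^2\rho_a^2}\langle f_a,d\rangle^2\ge1.$$

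Hence, on (9),

$$M_{r+1}-M_r\le\Lambda\sum_{a\notin F}\pi_a\big(\psi(F)-\psi(F\cup\{a\})\big). \tag{14}$$

For almost every $u$, differentiating the Bernoulli probabilities gives

$$-\frac{d}{du}\mathbb E[\psi(F)\mid u]=\sum_{a:u\pi_a<1}\pi_a\,\mathbb E\big[\psi(F\setminus\{a\})-\psi(F\cup\{a\})\,\big|\,u\big].$$

This is at least the conditional expectation of the sum in (14). Integrating over $u\in[1,2]$ bounds the expectation of that sum by $\psi(\emptyset)=\|d\|_{A_r^-}^2$.

Apply Lemma 2 and (10), and sum over rounds. Allowing for negligible events, we obtain

$$\bar M\le2+8R\Lambda G^2(8\lambda\kappa\bar\rho+1). \tag{15}$$

**Step 2: a present atom cannot stay hidden.** Fix $i\in S$ and write $\rho_r=\rho_{i,r}$. The *score* at a given moment is the derivative in $w_i$ of the logarithm of the joint density of $w$ and the transcript so far. Let $\zeta_r$ be the score after round $r$, and $\zeta_r'$ the score just before step 3 of that round.

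Each recorded outcome adds its conditional score, and the draws of step 2 add zero. We have $|\zeta_0|\le\kappa$. CLEAN makes at most $12\kappa\ell^2$ draws, so Lemma 1(b) gives

$$\mathbb E\big[|\zeta_r'-\zeta_{r-1}|\ \big|\ w,\ \text{transcript through round }r-1\big]\le48\kappa\ell^3. \tag{16}$$

Let $r<R$, and let $\mathcal F$ consist of $(w_{i'})_{i'\ne i}$ and the transcript before step 3. Put $U=|\zeta_r-\zeta_r'|+\rho_r$. On $\mathcal G_r$, Lemma 4 gives

$$\mathbb E[U^2\mid w_i,\mathcal F]^{1/2}\le2\lambda(\rho_r+1). \tag{17}$$

Every continuously differentiable $p\ge0$ on $[1,2]$ satisfies $\sup p\le\int(p+|p'|)$. Applying this to the conditional density of $w_i$ shows that, for any $\mathcal F$-measurable interval $I$,

$$\mathbb P(w_i\in I\mid\mathcal F)\le|I|\;\mathbb E[1+|\zeta_r'|\mid\mathcal F]. \tag{18}$$

Now $\langle f_i,y_r-\hat y_{r-1}\rangle$ equals $\rho_rw_i$ plus an $\mathcal F$-measurable number. Suppose $\rho_r>1/s_r$, (9) holds, and $i$ is not promoted. Then this expression is at most $3\lambda$ in absolute value. So $w_i$ lies in an $\mathcal F$-measurable interval $I$ of length $6\lambda/\rho_r$.

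Let $b_r$ count the promotions of $i$ through round $r$. Define

$$D_r=(2G)^{-b_r},\qquad \Phi_r=\mathbb E\big[\mathbf 1_{\mathcal G_r}D_r(1+|\zeta_r|+\rho_r)\big],\qquad \Psi_r=\mathbb E\big[\mathbf 1_{\mathcal G_r}D_{r-1}(1+|\zeta_r'|)\big].$$

Then $\Phi_0\le1+\kappa$ and $\Phi_r\le\Psi_r+\mathbb E[\mathbf 1_{\mathcal G_r}D_rU]$. By (16), $\Psi_r\le\Phi_{r-1}+48\kappa\ell^3$. The preceding paragraph shows that

$$D_r\le D_{r-1}\Big(\frac1{2G}+\mathbf 1\{\rho_r\le1/s_r\}+\mathbf 1\{\rho_r>1/s_r,\ w_i\in I\}+\mathbf 1\{(9)\text{ fails}\}\Big).$$

We bound the four resulting contributions to $\mathbb E[\mathbf 1_{\mathcal G_r}D_rU]$ using (17). Note that $1/s_r\ge1$.

1. By Lemma 2, the first is at most $2\lambda\Phi_{r-1}$.
2. The second is at most $4\lambda\,\mathbb E[1/s_r]$.
3. The quantities $\mathbf 1_{\mathcal G_r}$, $D_{r-1}$, $s_r$ and $\rho_r$ are $\mathcal F$-measurable. By (18) and $(\rho_r+1)|I|\le12\lambda$, the third is at most $24\lambda^2\Psi_r$.
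4. By Lemma 3 and the Cauchy–Schwarz inequality, the fourth is at most $1$.

Since $\lambda^2=4\ell$ and $\mathbb E[1/s_r]\le400\kappa G\ell\sqrt{\bar M}$, we obtain

$$\Phi_r\le108\ell\Big(\Phi_{r-1}+48\kappa\ell^3+400\kappa G\ell\sqrt{\bar M}\Big).$$

Iterate this inequality and use $D_r\ge(2G)^{-b_*}$. Lemma 2 covers round $R$ at the cost of one more factor $2G$. By (13),

$$\bar\rho\le\kappa\Lambda^C\sqrt{\bar M}. \tag{19}$$

**Step 3: combining the bounds.** Since $1\le\bar M<\infty$, (15) and (19) give $\bar M\le\kappa^2\Lambda^C\sqrt{\bar M}$. After enlarging $C$, we have $\bar M\le\kappa^4\Lambda^C$ and $\kappa\bar\rho\le\kappa^4\Lambda^C$. The theorem follows because $M_r\le M_R$, $|S|\le\kappa$ and $\kappa\le\alpha_0\Lambda^C$. ∎

## APPENDIX C. PROOF OF THEOREM 1

Work on the event that $\mathcal G_R$, (7) and (11) hold in all rounds. Its complement is negligible. Put

$$\eta=\frac1m\sum_{r=1}^R(\mathrm{err}_r+1).$$

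The expected number of columns of $H$ is at most $2R\bar M$. By (11) and Theorem 2, the expectation of $\eta$ over this event is at most $(\alpha_0\Lambda)^C/n$. It remains to bound the final error by $(\kappa G)^C\eta$.

**The envelope tracks $\mu$.** Define the exceptional words of round $r$ by

$$B_r=\big\{v\in W_r:\ |\tilde\mu_r-y_r-\bar h_r|>q_r/G\ \text{ or }\ o_r>q_r/G\big\}.$$

Markov's inequality and (8) give

$$q_r(B_r)\le\frac{256\kappa^2G^2\,\mathrm{err}_r+G}{m},\qquad \mu(B_r)\le256\kappa^2q_r(B_r)+\frac1m.$$

Thus

$$\eta':=\sum_r\big(q_r(B_r)+\mu(B_r)\big)\le(\kappa G)^C\eta.$$

On $W_r\setminus B_r$ we have $|\tilde\mu_r-\mu|\le3q_r/G$. Step 6 then gives

$$\min(q_r,\mu)\le q_{r+1}\le\mu+6q_r/G.$$

Since $\mu\le q_1$ and $G\ge12$, induction shows that

$$\mu\le q_r\le2\mu+(6/G)^{r-1}q_1\quad\text{on }W_{r-1}\setminus\bigcup_{r'<r}B_{r'}, \tag{20}$$

where $W_0=\mathcal V$.

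**Little mass is deleted.** By (20) and the monotonicity of the envelope, $q_r(W_{r-1}\cap\{\mu>q_r\})\le\eta'$. Hence (7) shows that round $r$ deletes $q_r$-mass at most $52\kappa\ell(\eta'+1/n)$. A deleted word that was never exceptional has $\mu\le q_r$. Therefore

$$\mu(\mathcal V\setminus W_R)\le\eta'+52R\kappa\ell(\eta'+1/n). \tag{21}$$

**The last estimate is accurate.** In round $R$ there is no mask. Write $q=q_R$, $y=y_R$ and $\Delta=\tilde\mu_R-y$. At every word of $W_R$,

$$(\sqrt{\tilde\mu_+}-\sqrt y)^2\le\min(|\Delta|,\ \Delta^2/y),$$

where the second term is omitted if $y=0$.

If $q\le4y$, the right side is at most $4\Delta^2/q$. Otherwise it is at most $\Delta^2/q+q\le\Delta^2/q+2(q-2y)$. Summing, and using (8), (20) and the definition of $R$, gives

$$d_H^2(\tilde\mu_+,y)\le\frac{1024\kappa^2\,\mathrm{err}_R}{m}+2\Big(\eta'+\frac1m+\frac1n\Big).$$

With $y$ extended by zero, we also have $d_H^2(y,\mu)\le o_R(W_R)+\mu(\mathcal V\setminus W_R)$. Together with (21), this proves $d_H^2(\tilde\mu_+,\mu)\le(\kappa G)^C\eta$.

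The true $\gamma$ is feasible in the final minimization. Hence

$$d_H(\mu,\beta\hat\gamma)\le2d_H(\mu,\tilde\mu_+)+n^{-1/2}.$$

Squaring, taking expectations and averaging over profiles proves the theorem. ∎

## APPENDIX D. PROOF OF THEOREM 3

(a) Put $n'=n/(8\alpha_0)$. If $n'<16$, return uniform proportions. Their error is at most $\log K$, which satisfies the bound.

Otherwise draw $Z\sim\mathrm{Gamma}(\alpha_0,1)$ conditioned on $1/4\le Z\le2\alpha_0$. This event has probability at least $1/4$. Draw $n''\sim\mathrm{Poisson}(n'Z)$ and run BDI, with sample size $n'$, on the first $n''$ words. The event $n''>n$ has probability at most $e^{-n/3}$. On it, return uniform proportions, at an expected cost of at most $e^{-n/3}\log K$.

For the analysis, extend the document indefinitely. Without the conditioning on $Z$, the coordinates of $\gamma=Z\theta$ are independent $\mathrm{Gamma}(\alpha_j,1)$ variables. The input to BDI then follows (3). Conditioning multiplies the bound of Theorem 1 by at most $4$.

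Let $\tilde\theta=\hat\gamma/\sum_j\hat\gamma_j$, taking uniform proportions if $\hat\gamma=0$. Normalizing the vectors of square roots gives

$$d_H(\beta\theta,\beta\tilde\theta)\le2Z^{-1/2}d_H(\mu,\beta\hat\gamma)\le4d_H(\mu,\beta\hat\gamma).$$

Return $\hat\theta_j=(1-1/n)\tilde\theta_j+1/(nK)$. Then $d_H^2(\beta\tilde\theta,\beta\hat\theta)\le2/n$, and $\beta\theta\le nK\,\beta\hat\theta$ coordinatewise.

We use the following inequality [24, Lemma 7.23]: if probability vectors satisfy $p\le Bp'$, then

$$\mathrm{KL}(p\,\|\,p')\le(2+\log B)\,d_H^2(p,p').$$

Applying it with $B=nK$ proves (a).

(b) Predict each word by applying (a) to the preceding words, using uniform proportions for prefixes shorter than $16$. Let $\hat P$ be the product of the predicted probabilities. Since $\mathbb E\log P(\boldsymbol d)\le\mathbb E\log P(\boldsymbol d\mid\theta)$,

$$\mathbb E\log(P/\hat P)\le16\log K+(\alpha_0\Lambda)^C(1+\log n).$$

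With the algorithm's coins fixed, $\hat P$ is a probability distribution on documents. So $\mathbb E[\hat P/P]\le1$, and hence $\mathbb E(\log(\hat P/P))_+\le1$. It follows that $\mathbb E|\log(P/\hat P)|\le\mathbb E\log(P/\hat P)+2$, which proves (b).

(c) The total weight of the first $\lfloor K/2\rfloor$ topics has distribution $\mathrm{Beta}(a,1-a)$, with $a\in[1/3,1/2]$. Each word reveals its topic. The expected posterior variance of this weight is therefore

$$\frac{a(1-a)}{2(n+1)}\ge\frac1{9(n+1)}.$$

Pinsker's inequality, applied to the union of these topics' supports, gives the bound. ∎

## APPENDIX E. PROOF OF THEOREM 4

Discard zero columns of $B$, and set

$$\beta_j(v)=\frac{B_{vj}}{\sum_{v'}B_{v'j}},\qquad \xi_j=b\eta_j,\qquad \sigma_j=\frac{\sum_vB_{vj}}{bn}.$$

Then $z=n\mu$ in model (3). Theorem 1 gives the first claim with $\hat z=n\beta\hat\gamma$.

Put $p=1-e^{-z}$ and $\hat p=1-e^{-\hat z}$. The function $x\mapsto1-e^{-x^2}$ is $1$-Lipschitz, so $|p-\hat p|\le d_H(z,\hat z)$.

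The chosen list maximizes the sum of $\hat p$. Its loss in precision is thus at most $J^{-1}\sum|p(v)-\hat p(v)|$, summed over the at most $2J$ items on which it differs from the best list. By the Cauchy–Schwarz inequality this is at most $\sqrt{2/J}\,d_H(z,\hat z)$. Jensen's inequality completes the proof. ∎
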